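# The Smallest Dimension in Which Quadratic Discriminant Analysis Generates All Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a common covariance matrix, $m$ normal populations in $\mathbb R^n$ can generate all $m!$ rankings only if $n\ge m-1$. We determine how far this dimension can be lowered when the covariance matrices may be chosen freely. The smallest dimension is $m-d(m)+O(m^{0.996})$, where $d(m)\sim m/\log_2 m$ is an explicit threshold defined by Stirling numbers. The lower bound follows from a bound on the number of rankings that holds in every dimension. The construction works for all means and priors, with suitably chosen covariance matrices arbitrarily close to the identity.

*Key Words and Phrases:* Bézout's theorem, concentration of measure, ideal point model, quadratic discriminant analysis, ranking, Stirling numbers, Weyl chamber.

## 1 Introduction

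Suppose an observation $x\in\mathbb R^n$ comes from one of $m$ normal populations $N_n(\mu_i,\Sigma_i)$, with prior probabilities $p_i>0$. Sorting the populations by posterior probability amounts to sorting the scores
$$f_i(x)=(x-\mu_i)^T\Sigma_i^{-1}(x-\mu_i)+\log\det\Sigma_i-2\log p_i .$$
An ordering $(i_1,\dots,i_m)$ is *generated* if $f_{i_1}(x)<\dots<f_{i_m}(x)$ for some $x$.

When the $\Sigma_i$ are equal, the largest possible number of generated orderings is
$$\mathcal S^m_m+\mathcal S^m_{m-1}+\dots+\mathcal S^m_{m-n},\tag{1}$$
where $t(t+1)\cdots(t+m-1)=\sum_k\mathcal S^m_kt^k$. See Good and Tideman (1977) and Kamiya and Takemura (1997), and Cover (1967) for the homogeneous version. Kamiya and Takemura (2002) characterized the generated orderings. They deduced that non-degenerate populations generate all $m!$ orderings, as unbounded regions, once $n\ge m-1$ (their Corollary 3.2). By (1), no smaller sample space will do.

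Proportional covariance matrices can save at most one dimension, because the scores are then affine functions of $(x,x^T\Sigma_1^{-1}x)\in\mathbb R^{n+1}$. For unrestricted covariance matrices we ask (Q-1) by how much the count (1) can grow, and (Q-2) what is the smallest dimension $n(m)$ in which some $m$ normal populations generate all orderings.

Concerning (Q-1), we prove that at most $\sum_k2^k\binom nk\mathcal S^m_{m-k}$ orderings are generated. For fixed $n$ this is asymptotically attained by suitable populations and priors. Our main result is that this count also governs (Q-2). Put
$$d(m)=\max\{d:\ 2^{m-d}\mathcal S^m_d\ge m!\}.$$
Then
$$m-d(m)-O(\log m)\ \le\ n(m)\ \le\ m-d(m)+O(m^{0.996}).$$
In particular, the number of dimensions saved is
$$m-n(m)=\frac{m\log2}{\log m-\log\log m-\log\log\log m+\log\log4-1+o(1)} .\tag{2}$$

To our knowledge, no earlier construction saves an unbounded number of dimensions. In the other direction, the general bound of Warren (1968) on sign patterns gives $m-n(m)\le(\log(4e^2)+o(1))\,m/\log m$, which is almost five times the true value.

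The saving comes from the fact that a square forgets a sign. If the scores are $z_i^2$, with $z$ restricted to a subspace of $\mathbb R^m$, then an ordering is generated as soon as the subspace meets one of $2^m$ Weyl chambers of type $B$. Kabluchko, Vysotsky and Zaporozhets (2017) counted the chambers met by a generic subspace. The difficulty here is to reach *every* ordering when the number of chambers met is barely sufficient.

Several of our tools are borrowed. The upper bound on the count combines the critical point method (Milnor (1964)) with the cycle lemma (Spitzer (1956)). The second moment over sign vectors is familiar from number partitioning (Karmarkar, Karp, Lueker and Odlyzko (1986)). The use of small overlaps to make such an estimate stable follows an idea of Talagrand (2003) for spin glasses.

Section 2 collects the facts we need. Section 3 proves the bound on the count and the main theorem, apart from one proposition on random matrices, which is proved in the Appendix. Section 4 gives two explicit examples, and Section 5 states what remains open.

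## 2 Preliminaries

Logarithms are natural unless a base is shown, and all implied constants are absolute. We use the word "generated" for any $m$ real functions on $\mathbb R^n$.

**Lemma 2.1.** *(i) Any $m$ polynomials of degree at most two on $\mathbb R^n$ generate the same orderings as some $m$ normal populations with suitable priors.*

*(ii) Suppose the quadratic forms $x^TA_ix$, with $A_i$ symmetric, generate all orderings. Let $\Sigma_i=(I+tA_i)^{-1}$ with $t>0$ sufficiently small. Then, for any means and priors, each ordering is generated on an unbounded set.*

**Proof.** (i) Replace each polynomial $q_i$ by $\|x\|^2+tq_i$ with $t>0$ small, and complete the square. The priors absorb the constant terms up to a common constant.

(ii) As $c\to\infty$, we have $f_i(cx)=c^2(\|x\|^2+tx^TA_ix)+O(c)$ for each fixed $x$. **Q.E.D.**

We have $\mathcal S^m_j=(m-1)!\,e_{j-1}(1,\frac12,\dots,\frac1{m-1})$, where the elementary symmetric polynomials satisfy $je_j\le e_1e_{j-1}$. Hence, for $m\ge3$,
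$$\mathcal S^m_{j+1}\le\frac{2\log m}{j}\,\mathcal S^m_j .\tag{3}$$
The exponential generating function of the Stirling numbers gives, for $0<\xi<1$,
$$\tau(m,d):=\frac{d!}{m!}\mathcal S^m_d=\sum_{\substack{b_1+\dots+b_d=m\\ b_j\ge1}}\frac1{b_1\cdots b_d}\ \le\ \xi^{-m}\Big(\log\frac1{1-\xi}\Big)^d.\tag{4}$$

**Lemma 2.2.** *The number $d(m)$ is given by the right-hand side of (2).*

**Proof.** Let $g=m/d$ be of order $\log m$. Restricting $b_1,\dots,b_{d-1}$ to be at most $g$ gives $\tau(m,d)\ge(\log g)^{d-1}/m$. Together with (4) for $1-\xi=1/(g\log g)$, this shows $\log\tau(m,d)=d(\log\log\log m+o(1))$. Thus
$$\log\frac{2^{m-d}\mathcal S^m_d}{m!}=m\log2-d\,(\log d-1+\log2-\log\log\log m+o(1)).$$
By (3), the left-hand side decreases in $d$ for $d>\log m$. It changes sign at $d\sim m\log2/\log m$, and substituting this into $\log d$ proves the lemma. **Q.E.D.**

A *Gaussian* vector or matrix has independent $N(0,1)$ entries. We use four known facts.

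**(F1)** (Ledoux (2001).) A $\lambda$-Lipschitz function of a Gaussian vector differs from its mean by at least $t$ with probability at most $2e^{-t^2/2\lambda^2}$. If a set has Gaussian measure at least $1/10$, the distance to it exceeds $t\ge2$ with probability at most $e^{-(t-2)^2/2}$.

**(F2)** (Ledoux (2001).) Suppose a function of $m$ independent variables changes by at most one when one variable is changed. Then it differs from its mean by at least $t$ with probability at most $2e^{-t^2/2m}$.

**(F3)** (Kubota's formula in Gaussian form; see Schneider (2014).) For a polytope $P\subset\mathbb R^m$ and a Gaussian $D\times m$ matrix $V$,
$$\mathbb E\operatorname{vol}(VP)=c_D\sum_F\gamma(F)\operatorname{vol}_D(F).$$
The sum is over the $D$-dimensional faces, and $\gamma$ is the external angle. The constant $c_D\ge\frac12\sqrt{(D-1)!}$ is the mean absolute determinant of a Gaussian $D\times D$ matrix.

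**(F4)** (Multihomogeneous Bézout theorem; Morgan and Sommese (1987).) Consider $n+k$ polynomial equations in $(x,\lambda)\in\mathbb C^n\times\mathbb C^k$, the $i$th of degree at most $a_i$ in $x$ and $b_i$ in $\lambda$. The number of isolated solutions is at most the coefficient of $\alpha^n\beta^k$ in $\prod_i(a_i\alpha+b_i\beta)$.

## 3 Main results

We begin with (Q-1). As usual, $\mathcal S^m_j=0$ for $j\le0$.

**Theorem 3.1.** *Any $m$ polynomials $f_1,\dots,f_m$ of degree at most two on $\mathbb R^n$ generate at most*
$$\sum_{k=0}^n2^k\binom nk\mathcal S^m_{m-k}$$
*orderings.*

**Proof.** For a partition $J$ of $\{1,\dots,m\}$ into $m-k$ blocks, let $X_J$ be the set where the $f_i$ agree within each block. It is defined by $k$ equations $g_1=\dots=g_k=0$, each $g_j$ being a difference of two scores.

Adding small constants to the $f_i$ destroys no generated ordering. By Sard's theorem we may therefore assume that, for every $J$, the gradients of the $g_j$ are independent on $X_J$. In particular $X_J$ is empty when $k>n$.

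Choose $a\in\mathbb R^n$ so that $h(x)=\|x-a\|^2$ has the following properties for every $J$:

(i) all critical points of $h$ on $X_J$ are non-degenerate;

(ii) none of them lies on $X_{J'}$ with $J'$ strictly coarser than $J$.

Almost every $a$ satisfies (i), by Milnor (1963, Theorem 6.6). The points violating (ii) form the image of the normal bundle of $X_J$ restricted to $X_{J'}$, which has dimension less than $n$.

The critical points on $X_J$ give nonsingular solutions of
$$g_1(x)=\dots=g_k(x)=0,\qquad x-a=\sum_j\lambda_j\nabla g_j(x).$$
By (F4), applied to $(2\alpha)^k(\alpha+\beta)^n$, there are at most $2^k\binom nk$ of them.

Given a generated ordering, let $x$ minimize $h$ on $\{f_{i_1}\le\dots\le f_{i_m}\}$, and let $J$ record the ties at $x$. The active constraints have independent gradients, so
$$x-a=\sum_{j\ \mathrm{active}}\theta_j\nabla(f_{i_{j+1}}-f_{i_j})(x),\qquad\theta_j\ge0 .$$
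Thus $x$ is critical on $X_J$, and (ii) forces all $\theta_j>0$.

We count the orderings that can lead to a given pair $(J,x)$. The values $f_i(x)$ determine the order of the blocks. There is a unique expression $x-a=-\sum_i\lambda_i\nabla f_i(x)$ in which the $\lambda_i$ sum to zero on each block, and the $\theta_j$ are the proper initial sums of the $\lambda_i$ within the blocks. Among the cyclic shifts of an order on a block, at most one makes all these sums positive. Hence at most $\prod_{B\in J}(|B|-1)!$ orderings lead to $(J,x)$.

The sum of these products over the partitions with $m-k$ blocks is $\mathcal S^m_{m-k}$. **Q.E.D.**

**Remark 3.1.** *For affine scores, each non-empty $X_J$ carries exactly one critical point, and the same proof gives the bound (1).*

**Corollary 3.1.** $n(m)\ge m-d(m)-O(\log m)$.

**Proof.** Write $n=n(m)$, $d=m-n$ and $D=d(m)$, and suppose $d>D$. By Theorem 3.1, (3) and the definition of $D$,
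$$m!\le\sum_{j=0}^n2^{n-j}\binom nj\mathcal S^m_{d+j}\le2^n\mathcal S^m_d\Big(1+\frac{\log m}D\Big)^n\le m!\Big(\frac{\log m}D\Big)^{d-D-1}e^{m\log m/D}.$$
Since $D\sim m/\log_2m$, taking logarithms gives $d-D=O(\log m)$. **Q.E.D.**

We turn to the construction. From here to the end of this section, and in the Appendix, $m$ is sufficiently large and
$$D=d(m),\qquad u=m^{1/50},\qquad s=m/u .$$
For an ordering $\sigma=(i_1,\dots,i_m)$, let $K_\sigma=\{z\in\mathbb R^m:|z_{i_1}|<\dots<|z_{i_m}|\}$.

**Proposition 3.1.** *There is a $D\times m$ matrix $V$, with singular values in $[\sqrt m/2,\,2\sqrt m]$, such that for every ordering $\sigma$ the cone $VK_\sigma\subset\mathbb R^D$ has Gaussian measure at least $e^{-O(s)}$.*

We prove this in the Appendix. Two further steps turn it into quadratic forms.

**(A)** *There are an integer $\ell=O(m^{0.99})$ and a subspace $W\subset\mathbb R^m$ of dimension at most $m-D+\lceil u^2\rceil$ with the following property. For every $\sigma$, some point of $W$ differs from a point of $K_\sigma$ in at most $\ell$ coordinates.*

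**Proof of (A).** Let $\beta\sim N_m(0,\Gamma)$, where $\Gamma$ is the sum of $4mV^T(VV^T)^{-2}V$ and the orthogonal projection onto $\ker V$. The eigenvalues of $\Gamma$ lie in $[1,16]$, and $V\beta\sim N_D(0,4mI)$.

Let $\Delta(\beta)$ be the least number of coordinates of $\beta$ that must be changed to reach $K_\sigma+\ker V$. By Proposition 3.1, $\Pr(\Delta=0)\ge e^{-O(s)}$.

Write $\beta=\beta'+\beta''$, with independent $\beta'\sim N_m(0,I)$ and $\beta''\sim N_m(0,\Gamma-I)$, and put $h(y)=\mathbb E\Delta(\beta'+y)$. The laws $N(0,1)$ and $N(t,1)$ can be coupled so as to differ with probability at most $|t|$. Hence $h$ is $1$-Lipschitz for the $\ell_1$ norm, and $h(\beta'')$ is a $4\sqrt m$-Lipschitz function of a Gaussian vector. Applying (F2) conditionally on $\beta''$, and then (F1), we obtain
$$\Pr(|\Delta-\mathbb E\Delta|\ge2t)\le4e^{-t^2/32m}.$$
It follows that $\mathbb E\Delta=O(\sqrt{ms})$, and that $\Pr(\Delta>\ell)\le e^{-s}$ for some $\ell=O(\sqrt{ms})=O(m^{0.99})$ independent of $\sigma$.

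Take $\lceil u^2\rceil$ independent copies of $\beta$. Since $m!\,e^{-u^2s}<1$, there is an outcome in which, for every $\sigma$, some copy has $\Delta\le\ell$. Let $W$ be spanned by these copies and $\ker V$. **Q.E.D.**

**(B)** *For $1\le\ell\le m/2$, there is a map $(q_1,\dots,q_m)$, consisting of quadratic forms in $O(\sqrt{\ell m\log m})$ variables, whose image contains every vector with at most $\ell$ nonzero coordinates.*

**Proof of (B).** Let each index $i$ make $t=\lceil3\log_2m\rceil$ independent uniform choices among $2\ell$ boxes. The probability that, for some $j\le\ell$, there are $j$ indices whose choices all fall within $j$ boxes is at most $\sum_{j\ge1}m^{2j}2^{-tj}<1$. By Hall's theorem, we can fix the choices so that any $\ell$ indices can be matched to distinct boxes chosen by them.

Give a box chosen by $\nu$ indices two vectors $y,y'$ of $\lceil\sqrt\nu\rceil$ variables each. Assign a different product $y_ay'_b$ to each of those indices. Let $q_i$ be the sum of all products assigned to $i$.

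Within a box, any one product can be given an arbitrary value while the others vanish. The matching therefore yields the required vectors. By the Cauchy–Schwarz inequality, there are at most $2\sqrt{2\ell tm}+4\ell$ variables. **Q.E.D.**

Now consider the quadratic forms
$$z_i^2+q_i(y),\qquad i=1,\dots,m,$$
where $z\in W$ and $y$ denotes all the variables in (B). Given $\sigma$, take $z\in W$ and $z'\in K_\sigma$ as in (A). By (B) we can choose $y$ with $q_i(y)=z_i'^2-z_i^2$ for all $i$, so $\sigma$ is generated. The number of variables is $m-D+O(m^{0.995}\sqrt{\log m})$.

Combining this with Lemmas 2.1 and 2.2 and Corollary 3.1, we have the answer to (Q-2).

**Theorem 3.2.** *As $m\to\infty$,*
$$m-d(m)-O(\log m)\le n(m)\le m-d(m)+O(m^{0.996}),$$
*and hence (2) holds. In a dimension satisfying the upper bound, there are covariance matrices arbitrarily close to $I$ for which, whatever the means and priors, each of the $m!$ orderings is generated on an unbounded set.*

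## 4 Explicit examples

The leading term of (2) can be obtained without probability, by using signs as binary digits.

**Theorem 4.1.** *If $d\ge2$ and $d(1+\lceil\log_2d\rceil)\le m$, then $n(m)\le m-d$.*

**Proof.** Put $l=\lceil\log_2d\rceil$, $n=m-d\ge dl$ and $M=2\cdot4^l$. Take the $m$ polynomials
$$f_j=M(x_j^2-1)\quad(1\le j\le n),\qquad g_k=\sum_{t=1}^{l}2^{t-1}x_{(k-1)l+t}\quad(1\le k\le d).$$
On $\{\pm1\}^n$, the $g_k$ take all odd values between $-2^l$ and $2^l$, independently of each other. Given an ordering, choose a sign vector $\varepsilon$ that puts the $g_k$ in the required relative order.

Choose values $y_j$ for the $f_j$ that complete the ordering, each within $1/2$ of an even integer in $[-2^l,2^l]$. At $x_j=\varepsilon_j\sqrt{1+y_j/M}$ we have $f_j=y_j$. Each $g_k$ has moved by at most $(2^l-1)(2^l+1)/M<1/2$, so the ordering is generated. Now apply Lemma 2.1(i). **Q.E.D.**

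For example, $1000$ normal populations can generate all rankings in $\mathbb R^{875}$.

**Theorem 4.2.** *Fix $n$ and let $m\to\infty$. The maximum number of generated orderings, over all normal populations and priors, is asymptotic to $m^{2n}/n!$, that is, to $2^n$ times (1).*

**Proof.** Since $\mathcal S^m_{m-k}\sim m^{2k}/(2^kk!)$, the upper bound follows from Theorem 3.1.

Take $m-n-1$ nonzero affine functions $h_i$ attaining (1), with $m-n-1$ in place of $m$. After a translation, all their orderings occur in the open positive orthant. Now use the $m$ polynomials $h_i(x_1^2,\dots,x_n^2)$, $x_1,\dots,x_n$ and $0$. Each ordering of the $h_i$ occurs in each of the $2^n$ orthants, and the last $n+1$ polynomials distinguish the orthants. **Q.E.D.**

## 5 Concluding remarks

Unequal covariance matrices lower the dimension $m-1$ of the linear theory by about $m/\log_2m$. Up to an error $O(m^{0.996})$, the only obstruction is the count in Theorem 3.1. We have not optimized the exponent, and we do not know whether the error is bounded by a power of $\log m$.

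In contrast to the linear case, non-degeneracy does not suffice: two populations may satisfy $f_1<f_2$ everywhere, in any dimension. Our covariance matrices are found by a random construction, and it would be interesting to find explicit ones that attain (2).

## 6 Appendix

We prove Proposition 3.1. The idea is to place $2^m$ reflected copies of a small convex body inside $K_\sigma$. We show that their images under $V$ have the expected volume, that many of them lie near the origin, and that these overlap little.

Let $V$ be a Gaussian $D\times m$ matrix. We use the following conventions.

- $A\lesssim B$ means $A\le e^{O(s)}B$. An event is *negligible* if its probability is $O(e^{-m\log^2m/4})$.
- $\mathbb B$ is the unit ball of $\mathbb R^D$, $Q=[-1,1]^m$, and $K=\{0<z_1<\dots<z_m\}$.
- For $\varepsilon\in\{\pm1\}^m$, the product $\varepsilon z$ is taken coordinatewise.
- Two matrices are *near* each other if their Frobenius distance is at most $\sqrt m\log m$.
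- $\Psi(\rho)=\max\{1-\rho^2,\ 1/(u^4m)\}^{-D/2}$.

By (F1), given a set of probability at least $1/10$, the matrix $V$ is near one of its members except with probability $e^{-m\log^2m/3}$.

**Lemma 6.1.** *There are a unit vector $w$, a convex body $L\subset\mathbb R^m$ and a number $a\sim1/(u^2m\sqrt D)$ such that:*

*(i) $w+L\subset K$, $\ aQ\subset L\subset2u^4aQ$, and $w_i^2\ge1/(u^4m)$ for all $i$;*

*(ii) $\mathbb E\operatorname{vol}(VL)\gtrsim2^{-m}(2\pi)^{D/2}$;*

*(iii) for uniform random signs, $\rho=\sum_i\varepsilon_iw_i^2$ satisfies $\mathbb E\,\Psi(\rho)e^{D\rho^2}\le2$.*

**Proof.** A composition $b=(b_1,\dots,b_D)$ of $m$ defines a $D$-dimensional face $F_b$ of $\overline K$, on which the coordinates are constant on consecutive blocks of sizes $b_j$. Its normal cone is a product over the blocks. Each factor consists of the vectors with sum zero and nonnegative initial sums, and its cyclic shifts tile the sum-zero hyperplane. Hence $\gamma(F_b)=1/(b_1\cdots b_D)$.

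Let $\Lambda$ be the sum over $b$ of $\gamma(F_b)$ times the standard normal measure of $\operatorname{span}F_b$, restricted to $F_b$. By symmetry, $\Lambda$ can also be described as follows. Give $b$ the weight $1/(2^DD!\,b_1\cdots b_D)$, take a Gaussian vector $g\in\mathbb R^D$, repeat the number $|g_j|/\sqrt{b_j}$ exactly $b_j$ times, and sort the resulting $m$ numbers into a vector $x$.

Consider the law $\Pr(b_j=t)=\xi^t/(At)$, $t\ge1$, where $A=\log\frac1{1-\xi}$. Choose $\xi$ so that its mean is $(m-m^{2/3})/(D-1)\sim\log_2m$. Then
$$A\sim\log\log m,\qquad\mathbb Eb_j^2=O(\log^2m\log\log m).$$
Draw $b_1,\dots,b_{D-1}$ independently from this law, and put $b_D=m-\sum_{j<D}b_j$. By Chebyshev's inequality, $m^{2/3}/2\le b_D\le2m^{2/3}$ with probability $1-o(1)$. For such $b$, (4) gives
$$\frac1{b_1\cdots b_D}=\frac{\Pr(b)\,A^{D-1}\xi^{b_D-m}}{b_D}\gtrsim\Pr(b)\,\tau(m,D).\tag{5}$$

Let $\eta=\eta(m)$ tend to zero sufficiently slowly. Call $x$ *good* if:

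(G1) $\big|\|x\|^2-D\big|\le m^{2/3}$ and $x_m\le\log m$;

(G2) $\sum_ix_i^4\le\eta D$;

(G3) for some index set $I$, we have $\sum_{i\in I}x_i^2\le\eta D$ and $\sum_{i\notin I}x_i^4\le\eta D/\log\log m$;

(G4) at most $\eta m$ coordinates are less than $1/\log m$.

The random $b$ and $g$ produce a good $x$ with probability $1-o(1)$. Indeed, (G1) follows from $\|x\|=\|g\|$ and $x_m\le\max|g_j|$. The other conditions follow from Markov's inequality:

- For (G2), $\sum x_i^4=\sum g_j^4/b_j$, and $\mathbb E(1/b_j)=O(1/A)$ for $j<D$.
- For (G3), let $I$ be the union of the blocks with $b_j\le(\log\log m)^2$. Each block has this property with probability $o(1)$.
- For (G4), each block with $j<D$ contributes on average at most $\mathbb Eb_j^{3/2}/\log m=o(\log m)$ coordinates, and $b_D=o(m)$.

By (5) and the definition of $D$,
$$\Lambda(\text{good})\gtrsim\frac{\tau(m,D)}{2^DD!}=\frac{\mathcal S^m_D}{2^Dm!}\ge2^{-m}.$$

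Divide $\mathbb R^m$ into grid cubes of side $u^2/m$. The nondecreasing vectors in $[0,\log m]^m$ are covered by at most $(m+1)^{1+m\log m/u^2}\lesssim1$ cubes. So the good points in the interior of some cube have $\Lambda$-measure $\gtrsim2^{-m}$. Let $P$ be the intersection of this cube with $\overline K$, and fix a good $x\in P$. At good points the normal density is $\lesssim(2\pi e)^{-D/2}$, by (G1). Thus (F3) gives
$$\mathbb E\operatorname{vol}(VP)\gtrsim(D/e)^{D/2}\,2^{-m}(2\pi e)^{D/2}=2^{-m}(2\pi D)^{D/2}.$$

Put $a_0=1/(u^2m)$ and $y_i=x_i+3a_0(m+i)$, so that $\|y\|=\sqrt D\,(1+O(1/u))$. Then
$$w=\frac y{\|y\|},\qquad a=\frac{a_0}{\|y\|},\qquad L=\frac{P-x+a_0Q}{\|y\|}$$
satisfy (i) and (ii). Since $0<y_i-x_i\le6/u^2$, the vector $y$ also satisfies (G2)–(G4), with a larger $\eta=o(1)$.

For (iii) we distinguish three ranges.

If $|\rho|\le1/2$, the integrand is at most $e^{2D\rho^2}$. By (G2), $\mathbb Ee^{2D\rho^2}\le(1-4D\sum w_i^4)^{-1/2}=1+o(1)$.

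If $1/2<|\rho|\le1-\log^{-2}m$, the integrand is at most $(e\log m)^D$. By (G3) and Hoeffding's inequality, this range has probability at most $\exp(-\omega D\log\log m)$ for some $\omega\to\infty$. Its contribution is $o(1)$.

If $|\rho|>1-\log^{-2}m$, then (G4) shows that all but $o(m)$ of the signs are equal. This has probability $2^{-m+o(m)}$, while the integrand is at most $(u^4m)^{D/2}e^D=2^{0.54m+o(m)}$. Again the contribution is $o(1)$. **Q.E.D.**

Call $V$ *regular* if $\|V\|\le2\sqrt m$ and $\|V^T\theta\|_1\ge m/2$ for every unit vector $\theta$. Regularity is unaffected by signed permutations of the columns, and it implies the bounds on singular values in Proposition 3.1.

The matrix $V$ is regular with probability $1-o(1)$. The norm bound is standard. For the second condition, each fixed $\theta$ has $\|V^T\theta\|_1\ge0.6m$ except with probability exponentially small in $m$, and the sphere has a $(1/20)$-net of size $e^{o(m)}$.

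Put $R=am/2$. By Lemma 6.1(i), for regular $V$ and any matrix $H$,
$$R\mathbb B\subset V(\varepsilon L),\qquad H(\varepsilon L)\subset\frac{4u^4\|H\|}{\sqrt m}\,R\mathbb B.\tag{6}$$
Let $v$ be a median of $\operatorname{vol}(VL)$.

**Lemma 6.2.** *We have $v\gtrsim2^{-m}(2\pi)^{D/2}$. Outside a negligible event, if $V$ is regular then $v\lesssim\operatorname{vol}V(\varepsilon L)\lesssim v$ for all $\varepsilon$.*

**Proof.** We first show that
$$\operatorname{vol}(V_1L)\lesssim\operatorname{vol}(V_0L)\quad\text{if }V_0\text{ is regular and }V_1\text{ is near }V_0.\tag{7}$$
Let $j=\lceil\sqrt m\rceil$, and let $\Pi$ project onto the orthogonal complement of the top $j$ left singular vectors of $V_1-V_0$. Then $\|\Pi(V_1-V_0)\|\le m^{1/4}\log m$, so (6) gives $\Pi V_1L\subset(1+1/u)\Pi V_0L$.

By (6) we also have $V_1L\subset mR\mathbb B$ and $V_0L\supset(1-1/m)V_0L+(R/m)\mathbb B$. Writing $\kappa_j$ for the volume of the unit $j$-ball, Fubini's theorem yields
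$$\operatorname{vol}(V_1L)\le\kappa_j(mR)^j\operatorname{vol}(\Pi V_1L),$$
$$\operatorname{vol}(V_0L)\ge(1-1/m)^D\kappa_j(R/m)^j\operatorname{vol}(\Pi V_0L).$$
This proves (7).

Except with probability $2e^{-m\log^2m/3}$, the matrix $V$ is near a regular matrix whose image of $L$ has volume at most $v$, and near a matrix whose image has volume at least $v$. Then (7) gives $\operatorname{vol}(VL)\lesssim v$, and also the reverse inequality if $V$ is regular. A union bound over $\varepsilon$ proves the second assertion.

By (6), $v\ge\operatorname{vol}(R\mathbb B)$, and therefore always $\operatorname{vol}(VL)\le v\|V\|_F^D$. Since $\mathbb E\|V\|_F^{2D}\le m^{2D}=e^{O(m)}$, the Cauchy–Schwarz inequality shows that the exceptional event contributes $o(v)$ to $\mathbb E\operatorname{vol}(VL)$. Hence $\mathbb E\operatorname{vol}(VL)\lesssim v$, and Lemma 6.1(ii) gives the first assertion. **Q.E.D.**

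Now put
$$\delta=u^{-10},\qquad r=\delta\sqrt D,\qquad\Omega=\operatorname{vol}(r\mathbb B),\qquad\rho(\varepsilon,\varepsilon')=(\varepsilon w)^T(\varepsilon'w).$$
Up to a polynomial factor, $\Omega$ equals $(2\pi e\delta^2)^{D/2}$. Call $\varepsilon$ *short* if $\|V(\varepsilon w)\|\le(1+2/u)r$.

**Lemma 6.3.** *Outside a negligible event, there is a probability measure $\nu$ on the short sign vectors such that*
$$\max_\varepsilon\nu(\varepsilon)\lesssim\frac{(2\pi)^{D/2}}{2^m\Omega},\qquad\sum_{\varepsilon,\varepsilon'}\nu(\varepsilon)\nu(\varepsilon')\rho(\varepsilon,\varepsilon')^2=O(1/D).\tag{8}$$

**Proof.** Let $Z_\varepsilon=2^{-m}(1+\delta^{-2})^{D/2}\exp(-\|V(\varepsilon w)\|^2/2\delta^2)$. Gaussian integration gives $\mathbb EZ_\varepsilon=2^{-m}$ and
$$\mathbb EZ_\varepsilon Z_{\varepsilon'}=4^{-m}\Big(1-\frac{\rho^2}{(1+\delta^2)^2}\Big)^{-D/2}\le4^{-m}\Psi(\rho),\qquad\rho=\rho(\varepsilon,\varepsilon').$$
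By Lemma 6.1(iii), $\mathbb E\sum Z_\varepsilon Z_{\varepsilon'}(1+D\rho^2)\le2$. The Paley–Zygmund and Markov inequalities give
$$\Pr\Big(\sum Z_\varepsilon\ge\tfrac12\Big)\ge\tfrac18,\qquad\Pr\Big(\sum Z_\varepsilon Z_{\varepsilon'}\rho^2\ge\tfrac{100}D\Big)\le\tfrac1{50}.$$

When the law of $V$ is weighted by $2^mZ_\varepsilon$, the vector $V(\varepsilon w)$ has law $N_D(0,\frac{\delta^2}{1+\delta^2}I)$. So the expected total of those $Z_\varepsilon$ with $\big|\|V(\varepsilon w)\|-r\big|>r/u$ is $o(1)$. Discard these terms and normalize the rest. For a set of matrices $V_0$ of probability at least $1/10$, this gives a probability measure $\nu_0\le4Z$. It satisfies (8) and is supported where $\|V_0(\varepsilon w)\|\le(1+1/u)r$.

Outside a negligible event, $V=V_0+H$ is near such a $V_0$. The matrix $M=\sum\nu_0(\varepsilon)(\varepsilon w)(\varepsilon w)^T$ has $\|M\|^2\le\operatorname{tr}M^2=O(1/D)$, by (8). Therefore
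$$\sum\nu_0(\varepsilon)\|H(\varepsilon w)\|^2\le\|M\|\,\|H\|_F^2\le m^{1/2+o(1)}.$$
Since $(r/u)^2=m^{0.56-o(1)}$, at least half of the mass of $\nu_0$ has $\|H(\varepsilon w)\|\le r/u$. Conditioning on this gives $\nu$. **Q.E.D.**

Let $T_\varepsilon=V(\varepsilon(w+L))$. Put $Y(\varepsilon,\varepsilon')=\operatorname{vol}(T_\varepsilon\cap T_{\varepsilon'})$ if both sign vectors are short, and $Y(\varepsilon,\varepsilon')=0$ otherwise.

Call a pair *close* if $|\rho(\varepsilon,\varepsilon')|>1-u^{-6}$, and let $k=\lceil u^2\rceil$. A sequence of $k$ pairs $(\varepsilon^i,\varepsilon'^i)$ is *scattered* if no pair is close and $|\rho|\le m^{-1/4}$ for any two members of different pairs. Define
$$N=\sum_{\text{scattered}}\ \prod_{i=1}^kY(\varepsilon^i,\varepsilon'^i).$$

**Lemma 6.4.** *Outside a negligible event, if $V$ is regular then $N^{1/k}\lesssim4^m(2\pi)^{-D}v^2\Omega$.*

**Proof.** Let $\mathcal E$ be the event that $V$ is regular and the volume bounds of Lemma 6.2 hold. Fix a scattered sequence. Let $G$ be the Gram matrix of its $2k$ vectors $\varepsilon w$, and let $G_0$ be the part of $G$ consisting of the $k$ diagonal $2\times2$ blocks. We have $G_0\succeq u^{-6}I$ and $\|G-G_0\|\le2km^{-1/4}\le u^{-7}$, so $G\succeq(1-1/u)G_0$. The joint density of the vectors $\zeta_\varepsilon=V(\varepsilon w)$ is therefore at most
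$$(2\pi)^{-kD}(\det G)^{-D/2}\le\prod_{i=1}^ke^{O(s)}(2\pi)^{-D}\,\Psi(\rho(\varepsilon^i,\varepsilon'^i)).\tag{9}$$

Let $\Pi$ project onto the span of these $2k$ vectors $\varepsilon w$. The $\zeta_\varepsilon$ are independent of $V'=V(I-\Pi)$. If all members of the sequence are short, the bound on $G$ gives $\|V\Pi\|\le6u^4r$. By (6) and the choice of $\delta$, it follows that $V\Pi(\varepsilon L)\subset(R/u)\mathbb B$.

The bodies $L_\varepsilon=V'(\varepsilon L)+(R/u)\mathbb B$ depend only on $V'$. When $\mathcal E$ holds and all members are short,
$$V(\varepsilon L)\subset L_\varepsilon\subset(1+2/u)V(\varepsilon L).$$
In that case $T_\varepsilon\subset\zeta_\varepsilon+L_\varepsilon$ and $\operatorname{vol}L_\varepsilon\le v'$, for a deterministic $v'\lesssim v$.

Condition on $V'$. Only matrices $V'$ with all $\operatorname{vol}L_\varepsilon\le v'$ contribute to $\mathbb E[1_{\mathcal E}\prod Y]$. For these, each pair satisfies
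$$\int_{\|\zeta\|\le(1+2/u)r}\int_{\mathbb R^D}\operatorname{vol}\big((\zeta+L_\varepsilon)\cap(\zeta'+L_{\varepsilon'})\big)\,d\zeta'\,d\zeta\le(1+2/u)^D\,\Omega\,v'^2 .$$
Multiply these bounds by (9) and sum over the sequences. Since $\sum_{\varepsilon,\varepsilon'}\Psi(\rho)\le2\cdot4^m$ by Lemma 6.1(iii), we get
$$\big(\mathbb E[N1_{\mathcal E}]\big)^{1/k}\lesssim4^m(2\pi)^{-D}v^2\Omega .$$
By Markov's inequality, $N1_{\mathcal E}$ exceeds $e^{ks}$ times its mean with probability at most $e^{-mu}$, which is negligible. **Q.E.D.**

**Proof of Proposition 3.1.** Suppose $V$ is regular and the conclusions of Lemmas 6.2–6.4 hold. Let $U$ be the union of the $T_\varepsilon$ over the support of $\nu$. We claim that
$$\operatorname{vol}U\gtrsim\Omega.\tag{10}$$

Put $\Theta=\max_\varepsilon\nu(\varepsilon)/\operatorname{vol}T_\varepsilon$. By (8) and Lemma 6.2,
$$\Theta\lesssim\frac{(2\pi)^{D/2}}{2^m\Omega v}\lesssim\frac1\Omega.\tag{11}$$
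The function $\varphi=\sum_\varepsilon\nu(\varepsilon)1_{T_\varepsilon}/\operatorname{vol}T_\varepsilon$ is a probability density on $U$. It gives mass at least $1/2$ to the set where $\varphi\ge1/(2\operatorname{vol}U)$. Draw $y$ from $\varphi$ conditioned on this set. Given $y$, draw $\varepsilon$ and $\varepsilon'$ independently, with probabilities
$$\frac{\nu(\varepsilon)1_{T_\varepsilon}(y)}{\varphi(y)\operatorname{vol}T_\varepsilon}\le2\Theta\operatorname{vol}U.\tag{12}$$
Both marginal laws are at most $2\nu$, and the joint law is at most $4\Theta^2\operatorname{vol}U\cdot Y(\varepsilon,\varepsilon')$.

By Lemma 6.1(i), a sign vector close to $\varepsilon$ differs from $\varepsilon$ or from $-\varepsilon$ in at most $m/u^2$ places. There are $\lesssim1$ such vectors. So if the random pair is close with probability at least $1/2$, then (12) gives $\Theta\operatorname{vol}U\gtrsim1$, and (10) follows from (11).

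Otherwise, condition the pair on not being close, which at most doubles its law, and take $k$ independent copies. By (8) and Markov's inequality, they fail to be scattered with probability $O(k^2\sqrt m/D)=o(1)$. Hence
$$\tfrac12\le(8\Theta^2\operatorname{vol}U)^kN .$$
Lemma 6.4 and the first inequality in (11) now give
$$1\lesssim\Theta^2\operatorname{vol}U\cdot4^m(2\pi)^{-D}v^2\Omega\lesssim\frac{\operatorname{vol}U}{\Omega},$$
which proves (10) in this case too.

By (6), $U\subset(1+3/u)r\mathbb B$, and on this ball the density of $N_D(0,\delta^2I)$ is $\gtrsim1/\Omega$. Thus $U$ has probability $\gtrsim1$ under this law. Moreover $U\subset VK_{(1,\dots,m)}$, and the measure of a cone does not depend on $\delta$. This is the required bound for the ordering $(1,\dots,m)$.

Permuting the columns of $V$ preserves its law and its regularity. The union of $m!$ negligible events has probability $o(1)$. So with probability $1-o(1)$, the matrix $V$ is regular and the bound holds for all orderings at once. **Q.E.D.**
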